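# How Many Uniform Samples Does $k$-Center Clustering Need? Tight Bounds for Testing and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How many random points are needed to decide whether a distribution on $\mathbb R^d$ can be covered by $k$ balls of a given radius, or to find $k$ such balls that miss at most an $\epsilon$ fraction of it? The testing question goes back to Alon, Dar, Parnas and Ron (2000). The best known bounds are $O(\frac{kd\log k}{\epsilon}\log\frac1\epsilon)$ and, for constant $\epsilon$ in high dimension, $\Omega(kd/\log(kd))$. We prove that for all $k,d\ge2$ and all $\epsilon$ below an absolute constant, both learning and one-sided testing have sample complexity
$$\Theta\Big(\frac{kd}{\epsilon}\log\frac{\min\{d,\log k\}}{\epsilon}\Big).$$
The same holds for two-sided testing once $d$ is at least polylogarithmic in $k$. Thus the factor $\log k$ coming from VC theory is unnecessary, but a factor $\log\log k$ is unavoidable. The optimal learner clusters a uniform sample and then moves a small random fraction of its centers in random directions.

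## 1 Introduction

Clustering is a basic tool of unsupervised learning. One of its oldest formulations is *$k$-center clustering*, which covers the data by $k$ balls of a common radius. When the data can only be sampled, rare points are never seen, so we must allow an $\epsilon$ fraction of outliers. Two tasks then arise. A **tester** decides whether the data can be covered or is $\epsilon$-far from being coverable. A **learner** finds the balls.

Alon, Dar, Parnas and Ron [1] introduced the testing problem and showed that $\tilde O(kd/\epsilon)$ uniform samples suffice in $\mathbb R^d$. Their argument uses the VC dimension. In the form given by Blais, Ferreira Pinto and Harms [2], it yields $O(\frac{kd\log k}{\epsilon}\log\frac1\epsilon)$. The latter paper also proves a lower bound of $\Omega(kd/\log(kd))$ for constant $\epsilon$ in high dimension. For a single ball, Epstein and Silwal [3] removed the logarithms from the upper bound. To our knowledge, the correct order has remained open for $k\ge2$.

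A better estimate of the VC dimension cannot remove the factor $\log k$. Unions of $k$ halfspaces have VC dimension $\Theta(kd\log k)$ for $d\ge4$ [4], and unit balls simulate halfspaces on small point sets.

**Our contributions and key ideas.** Put
$$\Lambda=\min\{d,\ln(ek)\},\qquad m^*=\frac{kd}{\epsilon}\ln\frac{\Lambda}{\epsilon}.$$
We give a one-sided tester and a learner that use $O(m^*)$ samples (Theorems 1 and 2). **Neither the radius nor the number of balls is relaxed.** For constant $\epsilon$, $d\ge4$ and large $k$, the sample is smaller than the VC dimension. For fixed $d$ and $\epsilon$, its size is linear in $k$.

The extra complexity of a union of balls comes from points that lie just outside many balls at once. A cover of the sample may miss such points. However, a randomly shifted ball catches each of them with constant probability, so shifting a few balls catches almost all of them. The remaining points are each affected by few balls, and a smaller sample controls them.

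We also prove that $\Omega(m^*)$ samples are necessary for every learner and every one-sided tester. The same bound holds for every two-sided tester when $d\ge C_0\ln^8k$ (Theorem 3). The main construction is a distribution supported on $k$ spherical caps, of total measure at most $1/4$, that cannot be told apart from the uniform distribution with $\Theta(kd\log\log k)$ samples.

**Remark 1.** We do not determine the two-sided complexity for $d<C_0\ln^8k$. Also, our bounds concern samples and not running time, since the algorithms solve $k$-center on the sample.

### 1.1 Other related works

**Sampling for clustering.** Czumaj and Sohler [5] analyze clustering testers within a general combinatorial framework. If the radius may be enlarged, the coresets of Bădoiu, Har-Peled and Indyk [6] give dimension-free methods. We keep the radius exact.

**Covering numbers.** Our upper bound uses the double sampling argument for $\epsilon$-nets [7]. Lemma 2 combines Maurey's sampling method with a Gaussian packing argument, in the manner of the entropy estimates in [8, 9].

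**Lower bound techniques.** We use the second moment method and hidden directions with matched moments, as in [10]. Coupon collector effects are known to force a factor $\log(1/\epsilon)$ in proper learning [11], and our first construction is a geometric relative of those examples. For a single small cap, a logarithmic effect related to our second construction appears in the capacity of the negative perceptron [12].

### 1.2 Preliminaries

We write $\mathrm{Ball}(c,r)$ for a closed Euclidean ball. The letter $C$ denotes absolute constants that may change from line to line. Given a radius $r$, a distribution $\mu$ and a set $H$ of centers, let $\mathrm{err}_\mu(H)$ be the $\mu$-mass outside $\bigcup_{c\in H}\mathrm{Ball}(c,r)$.

**Definition 1 (Testing and learning).** A distribution $\mu$ on $\mathbb R^d$ is *clusterable* if $\mathrm{err}_\mu(H)=0$ for some $H$ with $|H|\le k$. It is *$\epsilon$-far* if $\mathrm{err}_\mu(H)>\epsilon$ for every such $H$. An algorithm receives $k,r,\epsilon$ and independent samples from $\mu$.

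- A *tester* accepts clusterable distributions and rejects $\epsilon$-far ones, each with probability at least $2/3$. It is *one-sided* if it always accepts clusterable distributions.
- A *learner* outputs at most $k$ centers. If $\mu$ is clusterable, their error is at most $\epsilon$ with probability at least $2/3$.

A one-sided tester must accept every sample that $k$ balls can cover, because the uniform distribution on that sample is clusterable. By scaling, the value of $r$ is irrelevant.

**Remark 2.** In [1] the input is a finite list of points with query access. Our upper bounds apply to the uniform distribution on the list. Our lower bounds transfer by taking the list to be a very large sample from the hard distribution. Distinct queries are then independent samples, and errors are preserved by uniform convergence.

We use the following known facts.

**(F1)** Balls in $\mathbb R^d$ have VC dimension $d+1$. By Sauer's lemma, they cut out at most $\big(e(1+\frac n{d+1})\big)^{d+1}$ subsets of $n$ points.

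**(F2)** (Šidák [13]) The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

**(F3)** (Talagrand [14, Theorem 3.1.1]) For an event $\mathcal A$ in a product probability space, let $\Delta(x)=\min_{y,y'\in\mathcal A}|\{i:x_i\notin\{y_i,y_i'\}\}|$. Then $\mathbb E\,2^{\Delta}\le\Pr[\mathcal A]^{-2}$.

**(F4)** Let $\nu$ be a finite measure, let $f\ge-1$ be a bounded random function, and let $f'$ be an independent copy of $f$. The mixture of Poisson processes with intensity $(1+f)\nu$ has $\chi^2$-divergence $\mathbb E\exp(\int ff'\,d\nu)-1$ from the Poisson process with intensity $\nu$. If $\nu$ and $(1+f)\nu$ are probability measures, the corresponding divergence for $n$ independent samples is
$$\mathbb E\Big(1+\int ff'\,d\nu\Big)^n-1\le\mathbb E\exp\Big(n\int ff'\,d\nu\Big)-1.$$
Total variation distance satisfies $\mathrm{TV}\le\sqrt{\chi^2}$.

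**(F5)** Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^d$, and let $U\sim\sigma$. The even moments of $\sqrt d\,U_1$ are at most those of a standard Gaussian. For $d\ge3$, its density is at most $C$ everywhere and at least $1/C$ on $[-\frac12,\frac12]$. Also, for $d\ge 3$ the variable $\rho=(U_1^2+U_2^2)^{1/2}$ satisfies
$$\Pr[\rho>t]=(1-t^2)^{(d-2)/2}\le(1-t^2)^{d/6}.\tag{1}$$
So $d\rho^2/6$ is dominated by a standard exponential variable, and for integers $j\ge1$,
$$\mathbb E\big[\rho^{2j}e^{d\rho^2/12}\big]\le2(12j/d)^j.\tag{2}$$

**(F6)** Let $d\ge3$, and let $\phi_0,\phi_1,\dots$ be the orthonormal polynomials for the law of $U_1$. For a bounded function $g$ on $[-1,1]$, put
$$g_v(x)=g(\langle v,x\rangle),\qquad b_j=\big(\mathbb E[g(U_1)\phi_j(U_1)]\big)^2,\qquad F_g(t)=\sum_jb_jt^j.$$
Norms of $g$ refer to the law of $U_1$. The Funk–Hecke and Laplace formulas [15] give, for unit vectors $v,v'$,
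$$\int g_vg_{v'}\,d\sigma=\sum_jb_j\,\mathbb E\big[(U_1+\mathrm iU_2)^j\mid U_1=\langle v,v'\rangle\big].\tag{3}$$
Beckner's hypercontractive inequality on the sphere [16] gives
$$F_g(t)\le\|g\|_{1+t}^2\qquad(0\le t\le1).\tag{4}$$

## 2 Upper bounds for testing and learning

Throughout this section $r=1$ and $\epsilon\le1/2$. We set
$$m=\lceil C_1m^*\rceil,\qquad\alpha=\epsilon/12,\qquad T=\lceil(11/\alpha)\ln(1/\alpha)\rceil,$$
where $C_1$ is a large absolute constant.

**High-level idea.** Say that $x$ is *near* $c$ if $\|x-c\|^2\le1+\frac1{4d}$. Given a list $H=(c_1,\dots,c_k)$, call $x$ **exposed** if it is uncovered and is near fewer than $T$ entries of $H$. We show that a cover of the sample leaves little exposed mass, and that random shifts cover almost everything else. The tester needs the shifts only in its analysis, while the learner performs them.

### 2.1 The First Algorithm

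> **Algorithm 1 (Tester).**
> 1. Draw a sample $S$ of $m$ points.
> 2. Accept if and only if $k$ unit balls cover $S$.

**Theorem 1.** Algorithm 1 always accepts a clusterable distribution. It rejects an $\epsilon$-far distribution with probability at least $5/6$.

The proof needs three lemmas. The *random shift* $H'$ of $H$ is defined as follows. Independently for each $j$, with probability $\alpha$ we add to $c_j$ a uniformly random vector of length $1/(2\sqrt d)$, and otherwise we keep $c_j$.

**Lemma 1.** If $x$ is not exposed for $H$, then $H'$ covers $x$ with probability at least $1-\alpha$.

*Proof.* If some $c_j$ covers $x$, that center stays in place with probability $1-\alpha$. Otherwise $x$ is near at least $T$ centers. Let $c$ be one of them, and put $s=1/(2\sqrt d)$, so that $1\le\|x-c\|^2\le1+s^2$. If $U$ has inner product at least $s$ with the unit vector in direction $x-c$, then
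$$\|x-c-sU\|^2\le(1+s^2)-2s^2+s^2=1.$$
We have $\mathbb EU_1^2=1/d$ and $\mathbb EU_1^4\le3/d^2$. By the Paley–Zygmund inequality and symmetry, $\Pr[U_1\ge s]\ge3/32>1/11$. Hence $x$ stays uncovered with probability at most $(1-\alpha/11)^T\le\alpha$. ∎

Call $c$ *central* for a point set $Z$ if $c$ lies in the convex hull of $Z\cap\mathrm{Ball}(c,1)$. Any cover of $S$ can be made central: partition $S$ among the balls and take the center of the minimum enclosing ball of each nonempty part. We repeat centers if necessary, so that there are exactly $k$.

**Lemma 2.** Let $Z$ consist of $M\ge d$ points, and let $b=\ln(eM/d)$. There is a family $\mathcal N$ of at most $M(C\min\{d,b\})^d$ subsets of $Z$ with the following property. For every central $c$, some $N\in\mathcal N$ contains $Z\cap\mathrm{Ball}(c,1)$ and consists only of points near $c$.

*Proof.* Let $t=\lceil d/b\rceil$. A central $c$ is the mean of a distribution on $Z\cap\mathrm{Ball}(c,1)$. The average of $t$ independent draws from it has expected squared distance at most $1/t$ from $c$. So $c$ is within distance $R=\min\{1,\sqrt{b/d}\}$ of an average of $t$ points of $Z$.

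Call these averages *anchors*. If $t=1$, there are at most $M$ anchors. Otherwise $t\le2d/b$, and there are at most $(2eM/t)^t\le(2be^b)^t\le e^{4d}$.

Fix an anchor $a$. We partition $\mathrm{Ball}(a,R)$ into cells such that any $c,c'$ in one cell satisfy
$$\big|\|c-a\|^2-\|c'-a\|^2\big|\le\frac1{8d},\qquad|\langle x-a,c-c'\rangle|\le\frac1{16d}\quad\text{for all }x\in Z\cap\mathrm{Ball}(a,2).\tag{5}$$
The first condition multiplies the number of cells by at most $8d$. If $b\ge d$, we meet the second condition with $(Cd)^d$ cells of diameter $1/(32d)$.

If $b<d$, consider the symmetric convex set
$$V=\Big\{w:|\langle x-a,w\rangle|\le\tfrac1{64d}\text{ for all }x\in Z\cap\mathrm{Ball}(a,2)\Big\}$$
and the Gaussian measure $N(0,\theta^2I)$ with $\theta=1/(128d\sqrt{2b})$. Each constraint fails with probability at most $e^{-b}=d/(eM)$. By (F2), $V$ has measure at least $e^{-d}$. By the symmetry of $V$, a translate $y+V$ has measure at least $e^{-\|y\|^2/(2\theta^2)}e^{-d}$.

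Therefore a ball of radius $\theta\sqrt d$ contains the centers of at most $e^{3d/2}$ disjoint translates of $V$. Taking a maximal such family, we cover that ball by at most $e^{3d/2}$ translates of $2V$. In turn, $\mathrm{Ball}(a,R)$ is covered by $(1+2R/(\theta\sqrt d))^d\le(Cb)^d$ balls of radius $\theta\sqrt d$. Two points in one translate of $2V$ differ by an element of $4V$, which is the second condition of (5).

For each anchor and each cell, put into $\mathcal N$ the set of points of $Z$ within distance $1$ of some point of the cell. Such a point $x$ lies in $\mathrm{Ball}(a,2)$. By (5), $\|x-c\|^2$ varies by at most $1/(4d)$ as $c$ ranges over the cell. So $x$ is near every $c$ in the cell. ∎

**Lemma 3.** With probability at least $5/6$, every list of $k$ centers that are central for $S$ and cover $S$ has exposed mass at most $\epsilon/2$.

*Proof.* Draw a second sample $S'$ of size $m$, and let $Z=S\cup S'$. We count points with multiplicity. Put $M=2m$ and $u=M/(kd)$. If the conclusion fails for some $H$, then with conditional probability at least $1/2$ the sample $S'$ contains at least $\epsilon m/4$ exposed points.

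Fix $Z$. For any list $H$ of centers that are central for $Z$, choose $N_1,\dots,N_k$ by Lemma 2. Let $Z_0$ be the set of points of $Z$ lying in fewer than $T$ of the $N_j$, and define
$$W(H)=Z_0\setminus\bigcup_j\mathrm{Ball}(c_j,1).$$
This set contains every exposed point of $Z$ and no covered point. We count its possible values.

Since $b=\ln(eku)\le u\ln(ek)$, we have $|\mathcal N|\le M(Cu\Lambda)^d$. So the number of *multisets* $\{N_1,\dots,N_k\}$ is at most $(2eud)^k(Cu\Lambda)^{kd}$. The multiset determines $Z_0$, and the numbers $n_j=|N_j\cap Z_0|$ sum to at most $TM$. The $j$-th ball meets $Z_0$ only inside $N_j$. By (F1) and the AM–GM inequality, each multiset therefore gives at most
$$\prod_j\Big(e\Big(1+\frac{n_j}{d+1}\Big)\Big)^{d+1}\le\big(e(1+Tu)\big)^{k(d+1)}$$
sets $W(H)$. In total there are at most $\exp(Ckd\ln(Tu\Lambda))$ such sets.

Given $Z$, the sample $S$ is a uniformly random half of it. A fixed set of at least $\epsilon m/4$ points avoids $S$ with probability at most $2^{-\epsilon m/4}$. Centers that are central for $S$ are central for $Z$, so the failure probability is at most
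$$2\exp\big(Ckd\ln(Tu\Lambda)\big)\,2^{-\epsilon m/4}.$$
Here $\ln(Tu\Lambda)=O(\ln(\Lambda/\epsilon)+\ln C_1)$, while $\epsilon m\ge C_1kd\ln(\Lambda/\epsilon)$. For large $C_1$ the bound is at most $1/6$. ∎

*Proof (of Theorem 1).* A sample from a clusterable distribution can be covered almost surely. Now suppose the event of Lemma 3 holds and the algorithm accepts. Take a central cover $H$ of $S$. By Lemma 1, its random shift satisfies $\mathbb E\,\mathrm{err}_\mu(H')\le\epsilon/2+\alpha<\epsilon$. So $\mu$ is not $\epsilon$-far. ∎

### 2.2 The Second Algorithm

> **Algorithm 2 (Learner).**
> 1. Draw a sample $S$ of $m$ points and find any cover of it by $k$ unit balls.
> 2. Make the cover central, and call the resulting list $H$.
> 3. Output the random shift $H'$.

**Theorem 2.** If $\mu$ is clusterable, Algorithm 2 returns at most $k$ centers with $\mathrm{err}_\mu(H')\le\epsilon$, with probability at least $2/3$.

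*Proof.* By Lemma 3, the exposed mass exceeds $\epsilon/2$ with probability at most $1/6$. By Lemma 1 and Markov's inequality, the non-exposed mass missed by $H'$ exceeds $\epsilon/2$ with probability at most $2\alpha/\epsilon=1/6$. ∎

## 3 Lower bounds for testing and learning

**High-level idea.** We build clusterable distributions on the sphere whose samples look uniform. The first construction removes a thin slab, so that two balls cover the rest. It accounts for the term $\ln(1/\epsilon)$. The second gradually moves all the mass into small caps, hiding each new cap in the mass that has not yet been moved. It accounts for the term $\ln\Lambda$. We then place independent copies far apart.

**Theorem 3.** There are absolute constants $\epsilon_0,C_0>0$ such that the following holds for all $k,d\ge2$ and $\epsilon\le\epsilon_0$. Every learner and every one-sided tester needs $\Omega(m^*)$ samples. If $d\ge C_0\ln^8k$, every tester needs $\Omega(m^*)$ samples.

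Both constructions produce an object of the following kind.

**Definition 2 (Decoy).** A *$(K,\gamma,n,\tau)$-decoy* consists of a radius $r<1$ and a random distribution $\mu$ on the unit sphere such that:

1. $\mu$ is always supported on $K$ balls of radius $r$;
2. fewer than $3K/2$ balls of radius $r$ always miss $\sigma$-mass at least $\gamma$;
3. $\mathrm{TV}(\sigma^n,\mathbb E\mu^n)\le\tau$.

We always take $r=\sqrt{1-h^2}$ for some $h\in(0,1)$. The cap $\{x:\langle v,x\rangle\ge h\}$ lies in $\mathrm{Ball}(hv,r)$. Conversely, a unit vector $x\in\mathrm{Ball}(c,r)$ satisfies $2\langle x,c\rangle\ge\|c\|^2+h^2\ge2h\|c\|$, and $c\ne0$. So a ball of radius $r$ meets the sphere inside one such cap.

For a bounded $g$ with mean zero, and independent $v,v'\sim\sigma$, define
$$\Psi(A,g)=\mathbb E\exp\Big(A\int g_vg_{v'}\,d\sigma\Big)-1.$$
Let $\psi(y)=e^y-1-y$. For $y\ge0$ we have $\psi(y)\le\min\{y^2,1\}\,e^y$.

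**Lemma 4.** Let $d\ge3$ and $A\ge0$.

1. $\Psi(A,g)\le\mathbb E\,\psi(AF_g(\rho))$.
2. If $0\le w\le A\mathbf 1_E$ on the sphere, then $\mathbb E\exp(\int wg_vg_{v'}\,d\sigma)-1\le\sigma(E)\,\Psi(A,g)$.

*Proof.* Let $\kappa=\int g_vg_{v'}\,d\sigma$. Since $\mathbb E\kappa=0$, we have $\Psi(A,g)=\mathbb E\psi(A\kappa)\le\mathbb E\psi(A|\kappa|)$. By (3), $|\kappa|\le\mathbb E[F_g(\rho)\mid U_1=\langle v,v'\rangle]$. The variable $\langle v,v'\rangle$ has the law of $U_1$, so Jensen's inequality proves the first part.

For the second part, expanding the exponential turns the left side into
$$\sum_{i\ge1}\frac1{i!}\int w(x_1)\cdots w(x_i)\,\big(\mathbb E_v[g_v(x_1)\cdots g_v(x_i)]\big)^2\,d\sigma^i.$$
Bound the product of the weights by $A^i\mathbf 1_E(x_1)$. By rotation invariance, the integral of the square over $x_2,\dots,x_i$ does not depend on $x_1$. The sum is therefore at most $\sigma(E)$ times its value for $w\equiv A$. ∎

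### 3.1 The First Construction

**Lemma 5.** Let $\gamma$ be below a small absolute constant, and let $n=\lfloor d\ln(1/\gamma)/(1000\gamma)\rfloor$. Suppose that either $\ell=2$ and $d\ge2$, or $\ell$ is an integer with $2\le\ell\le\min\{\gamma^{-1/40},d/250\}$. Then a $(2,\gamma,n,10^{-3}e^{-\ell})$-decoy exists.

*Proof.* Choose $h$ so that $I_0=(-h,h)$ has probability $\gamma$ under $U_1$. Two balls then miss $\sigma$-mass at least $\gamma$. We construct a bounded $g\ge-1$ with mean zero and $g=-1$ on $I_0$. The distribution $\mu=(1+g_v)\sigma$, with $v\sim\sigma$, is then supported on two caps. By (F4), it remains to show $\Psi(n,g)\le10^{-6}e^{-2\ell}$.

If $d=2$, take $g=(\gamma-\mathbf 1_{I_0})/(1-\gamma)$. The integral $\int g_vg_{v'}\,d\sigma$ is always at most $2\gamma$. It is negative unless the two slabs intersect on the circle, which has probability $2\gamma$. So $\Psi(n,g)\le2\gamma e^{2\gamma n}\le2\sqrt\gamma$, which suffices.

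Now let $d\ge3$ and $I=[-\frac1{2\sqrt d},\frac1{2\sqrt d}]$. For small $\gamma$ we have $I_0\subset I$. By Markov's inequality for derivatives, a polynomial $P$ of degree at most $j$, where $j\ge1$, satisfies $|P|\ge\frac12\max_I|P|$ on a subinterval of $I$ of length $|I|/(4j^2)$. By (F5),
$$\max_I|P|\le Cj^2\,\|P\mathbf 1_I\|_1.\tag{6}$$
Since $\ell^2\gamma$ is small, every $P$ of degree at most $\ell$ therefore satisfies
$$|\mathbb E[P\mathbf 1_{I_0}]|\le C\ell^2\gamma\,\|P\mathbf 1_{I\setminus I_0}\|_1.$$
By the Hahn–Banach theorem, there is a function $f$ supported on $I\setminus I_0$, with $|f|\le C\ell^2\gamma\le1$, such that $\mathbb E[Pf]=\mathbb E[P\mathbf 1_{I_0}]$ for all these $P$.

Take $g=f-\mathbf 1_{I_0}$. Then $b_j=0$ for $j\le\ell$, $\|g\|_1\le C\ell^2\gamma$ and $\|g\|_2^2\le2\gamma$. Applying (6) to $\phi_j$ gives $b_j\le Cj^4\|g\|_1^2$. Hence
$$F_g(t)\le\frac{C\ell^8\gamma^2t^\ell}{(1-t)^5}\le\gamma^{3/2}t^\ell\qquad\text{for }t\le1-\gamma^{1/20}.$$
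In this range $nF_g(t)\le\gamma^{1/3}dt^\ell\le dt^2/12$. For larger $t$ we use $nF_g(t)\le2\gamma n$. Lemma 4, together with (1) and (2), gives
$$\Psi(n,g)\le2\gamma^{2/3}d^2\Big(\frac{12\ell}d\Big)^\ell+e^{2\gamma n}(2\gamma^{1/20})^{d/6}\le288\,\ell^2\gamma^{2/3}\Big(\frac{12\ell}d\Big)^{\ell-2}+\gamma^{d/200}.$$
Either $\ell=2$, or $d\ge250\ell$ and so $12\ell/d\le e^{-3}$. In both cases the bound is at most $10^{-6}e^{-2\ell}$ for small $\gamma$. ∎

### 3.2 The Second Construction

**Lemma 6.** Let $J$ be an integer above a large absolute constant, let $L=\ln(4J)$, and let $d\ge L^8$. Then a $(2J,\frac12,n,O(1/L))$-decoy exists with $n=\Omega(Jd\ln L)$.

We first fix notation and prove an estimate. Let $p=1/(4J)=e^{-L}$, and choose $h$ so that $D=\{u:|u|\ge h\}$ has probability $p$ under $U_1$. Let $s(u)=1$ if $u^2$ exceeds the median of $U_1^2$, and $s(u)=-1$ otherwise. Define
$$g^0=\mathbf 1_D/p-1,\qquad g^1=g^0-as,\qquad a=\frac{\mathbb E[g^0(U_1)U_1^2]}{\mathbb E[s(U_1)U_1^2]}.$$
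The term $as$ cancels the change of variance caused by a pair of opposite caps.

The denominator of $a$ is the mean absolute deviation of $U_1^2$ from its median. It is at least $1/(Cd)$ by the density bound in (F5). Since $\mathbb Ee^{dU_1^2/4}\le\sqrt2$, Jensen's inequality gives $\mathbb E[dU_1^2\mid U_1\in D]\le4\ln(\sqrt2/p)$. Thus $0\le a\le CL$.

**Claim 1.** For $A=pd\ln L/100$, we have $\Psi(A,g^0)\le Cp^2L^{10}$ and $\Psi(A,g^1)\le Cp^2/L^2$.

*Proof.* Both functions are even and have mean zero, and $g^1$ is also orthogonal to $u^2$. So $b_j=0$ for $j<\ell$, where $\ell=2$ for $g=g^0$ and $\ell=4$ for $g=g^1$. By (4),
$$F_g(t)\le2p^{-2t/(1+t)}+CL^2.\tag{7}$$
We bound $\mathbb E\psi(Y)$, where $Y=AF_g(\rho)$, on three ranges of $\rho$.

- Suppose $\rho\le1/L$. Then $F_g(\rho)\le(L\rho)^\ell F_g(1/L)\le CL^2(L\rho)^\ell$. So $Y\le CpdL^3(L\rho)^\ell\le d\rho^2/12$. By (2), this range contributes at most $Cp^2L^{6+2\ell}d^{2-\ell}$.
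- Suppose $1/L<\rho\le1-L^{-1/2}$. Then (7) gives $pF_g(\rho)\le2e^{-\sqrt L/2}+CL^2e^{-L}\le L^{-3}$, so $Y\le d/(24L^2)$. By (1), this range contributes at most $e^{-d/(8L^2)}$.
- Suppose $\rho>1-L^{-1/2}$. Then $pF_g(\rho)\le3$. By (1), this range contributes at most $L^{0.03d}(2/\sqrt L)^{d/6}\le e^{-d}$.

Since $d\ge L^8$, the last two contributions are at most $p^2/d^2$, and $L^{14}/d^2\le L^{-2}$. The claim follows from Lemma 4. ∎

*Proof (of Lemma 6).* Each ball covers $\sigma$-mass at most $p/2$, so $3J$ balls cover at most $3/8$. This is property 2.

*The distribution.* Let $v_J,\dots,v_1\sim\sigma$ be independent. Put
$$\lambda_j=\frac{A}{24}\,j(j+1),\qquad\alpha_j=\frac2{j+1},$$
so that $\lambda_{j-1}=(1-\alpha_j)\lambda_j$ and $\lambda_0=0$. We define weights $w_j$ on the sphere, starting from $w_J\equiv1$. Let $E_j=\{x:w_j(x)\le2\}$ if $j>\sqrt J$, and let $E_j=\emptyset$ otherwise. For $j\ge2$ set
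$$w_{j-1}=w_j\Big(1-\frac{2a}{j-1}\,\mathbf 1_{E_j}\,s_{v_j}\Big),$$
and set $w_0=w_1$. For $j>\sqrt J$ we have $2a/(j-1)\le1/2$. A weight is frozen once it exceeds $2$, so $0<w_j\le3$ always.

The $j$-th *piece* is the function
$$\pi_j(x)=\alpha_j\lambda_jw_j(x)\,\mathbf 1_D(\langle v_j,x\rangle)/p.$$
Let $\mu$ be the normalization of $(\sum_j\pi_j)\sigma$. It is supported on $2J$ caps, which is property 1.

For fixed $x$, the sequence $w_J(x),w_{J-1}(x),\dots$ is a martingale, because $\mathbb E_vs_v(x)=0$. Its increment at step $j$ has absolute value at most $4a/(j-1)$, and it vanishes for $j\le\sqrt J$. Chebyshev's inequality gives
$$\mathbb E\,\sigma(E_j^c)\le CL^2/\sqrt J\qquad\text{for }j>\sqrt J.\tag{8}$$

*One step.* Let $Q_j$ be the law of a Poisson process with the random intensity $(\lambda_jw_j+\sum_{i>j}\pi_i)\sigma$. To compare $Q_j$ with $Q_{j-1}$, condition on $v_J,\dots,v_{j+1}$. The earlier pieces add the same independent process to both sides, so we may discard them. The definitions give
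$$\lambda_{j-1}w_{j-1}+\pi_j=\lambda_jw_j\Big(1+\alpha_j\big(\mathbf 1_{E_j}g^1_{v_j}+\mathbf 1_{E_j^c}g^0_{v_j}\big)\Big).$$
Apply (F4) with $\nu=\lambda_jw_j\sigma$. Split the integral in the exponent over $E_j$ and $E_j^c$, and use $e^{y+y'}\le\frac12(e^{2y}+e^{2y'})$. Since $2\alpha_j^2\lambda_jw_j\le A$, the second part of Lemma 4 bounds the conditional $\chi^2$-divergence by
$$\Psi(A,g^1)+\sigma(E_j^c)\,\Psi(A,g^0).$$
By Claim 1 and Jensen's inequality,
$$\mathrm{TV}(Q_j,Q_{j-1})\le Cp/L+CpL^5\sqrt{\mathbb E\,\sigma(E_j^c)}.$$

*All steps.* We sum over $j$, using (8) for $j>\sqrt J$ and the bound $\sigma(E_j^c)\le1$ otherwise. As $p=1/(4J)$,
$$\mathrm{TV}(Q_J,Q_0)\le C\big(L^{-1}+L^6J^{-1/4}+L^5J^{-1/2}\big)=O(1/L).$$

Let $n=\lfloor\lambda_J/2\rfloor=\Omega(Jd\ln L)$. The process $Q_J$ has intensity $\lambda_J\sigma$, so it has fewer than $n$ points with probability $O(1/L)$. The same is therefore true of $Q_0$. Given the intensity and the number of points, the points of a Poisson process are independent samples from the normalized intensity. Selecting $n$ of them in random order shows that $\mathrm{TV}(\sigma^n,\mathbb E\mu^n)=O(1/L)$. ∎

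### 3.3 Combining the Constructions

Fix a $(K,\gamma,n,\tau)$-decoy with $K\ge2$, $\tau\le10^{-3}$ and $\gamma n\ge200$. Decreasing $n$ by one if necessary, we take $n$ even. Place $G$ unit spheres far apart and give each of them mass $q/G$. We allow two cases.

- If $q=1$, put $k'=k$.
- If $q\le1/2$, give the remaining mass to one distant point, and put $k'=k-1$.

The *uniform instance* uses $\sigma$ on every sphere. The *planted instance* uses independent copies $\mu_1,\dots,\mu_G$ of the decoy.

**Lemma 7.** Suppose $GK\le k'\le\frac54GK$ and $\epsilon\le q\gamma/50$. With at most $10^{-4}Gn/q$ samples:

1. there is no learner;
2. there is no one-sided tester, if $k'\ge1.1\,GK$;
3. there is no tester, if $G(\tau+e^{-n})\le1/10$.

*Proof.* The planted instance is clusterable. Given $k$ balls, call a sphere *poor* if fewer than $3K/2$ of the balls meet it. If the error is below $1/2$, at most $k'$ balls meet the spheres, so at least $G/6$ spheres are poor. Hence every solution for the uniform instance has error at least $q\gamma/6$, and that instance is $\epsilon$-far. The number $N_i$ of samples on sphere $i$ is binomial with mean at most $10^{-4}n$.

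*Part 1.* Run a learner on the planted instance, and fix $i$. Draw $n$ points from $\mu_i$ in advance. The first half supplies the learner's samples on sphere $i$, and we abort if $N_i>n/2$. This happens with probability at most $2\cdot10^{-4}$.

Consider the event that we do not abort, sphere $i$ is poor, and fewer than $\gamma n/4$ points of the second half are uncovered. If the $n$ points were drawn from $\sigma$, Chernoff's bound would give this event probability at most $e^{-\gamma n/16}\le10^{-3}$. So its actual probability is at most $2\cdot10^{-3}$.

If the output has $\mu_i$-error at most $\gamma/4$, then by Markov's inequality fewer than $\gamma n/4$ points of the second half are uncovered with probability at least $1/2$. Therefore
$$\Pr[\text{sphere }i\text{ is poor and has error at most }\gamma/4]\le4\cdot10^{-3}+2\cdot10^{-4}\le1/200.$$
With probability at least $0.94$, fewer than $G/12$ spheres are of this kind. The total error then exceeds $q\gamma/48>\epsilon$.

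*Part 2.* Let $\mathcal A$ be the set of $n$-tuples on the sphere that $K$ balls can cover. Then $\sigma^n(\mathcal A)\ge1-\tau$. By (F3),
$$\mathbb E\Delta\le\mathbb E[2^\Delta-1]\le3\tau.$$
Any tuple can be covered by $2K+\Delta$ balls. So the number $X$ of balls needed for $n$ uniform points satisfies $\mathbb E(X-K)_+\le\tau K+3\tau\le3\tau K$.

In the uniform instance, split the samples on sphere $i$ into batches of size $n$, padding the last batch with fresh uniform points. The expected number of batches after the first is at most $10^{-4}$, and each batch needs at most $2K$ balls in expectation. Thus the expected number of balls needed on this sphere, beyond the first $K$, is at most $K/200$.

By Markov's inequality, with probability at least $0.95$ the samples on all the spheres can be covered by $1.1\,GK\le k'$ balls. A one-sided tester must then accept.

*Part 3.* We have $\Pr[N_i>n]\le(10^{-4}e)^n\le e^{-n}$. Use the same sphere labels in both instances, and couple the first $n$ points on each sphere. The two samples then differ with probability at most $G(\tau+e^{-n})<1/3$. ∎

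*Proof (of Theorem 3).* We fix a large constant $C_0$, then a large constant $\Lambda_0$, and finally a small constant $\epsilon_0$.

*The term $\frac{kd}\epsilon\ln\frac1\epsilon$.* Use Lemma 5 with $\gamma=100\epsilon$ and $\ell=2$.

- If $k\ge20$, take $q=1$ and $G=\lfloor k/2.2\rfloor$. Parts 1 and 2 of Lemma 7 apply.
- If $k<20$, take $G=\lfloor k/2\rfloor$, with $q=1$ for even $k$ and $q=1/2$ for odd $k$. Parts 1 and 3 apply.

In both cases learners and one-sided testers need $\Omega(Gn)=\Omega(\frac{kd}\epsilon\ln\frac1\epsilon)$ samples. This is $\Omega(m^*)$ if $\Lambda<\Lambda_0$.

*The term $\frac{kd}\epsilon\ln\Lambda$.* Suppose $\Lambda\ge\Lambda_0$. Use Lemma 6, and take $q=100\epsilon$, so that $k'=k-1$.

- If $d\ge C_0\ln^8k$, take $J=\lfloor k'/2\rfloor$ and $G=1$. Then $d\ge L^8$, and parts 1 and 3 of Lemma 7 apply.
- Otherwise take $J=\lfloor\frac1{40}\exp((d/C_0)^{1/8})\rfloor$ and $G=\lfloor k'/(2.2J)\rfloor$. Then $d^{1/9}\le L\le d^{1/8}$ and $G\ge8$, so parts 1 and 2 apply.

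In both cases $GJ=\Omega(k)$ and $\ln L=\Omega(\ln\Lambda)$. The resulting bound is $\Omega(Gn/q)=\Omega(\frac{kd}\epsilon\ln\Lambda)$. This proves the theorem for learners and one-sided testers.

*Two-sided testers.* Let $d\ge C_0\ln^8k$, so that $\Lambda=\ln(ek)$. Put $\gamma=100\epsilon$ and $\ell=\lceil\ln k\rceil+1$, and note that $\ell\le d/250$.

If $\ell>\gamma^{-1/40}$, then $\Lambda\ge\Lambda_0$ and $\ln(1/\epsilon)=O(\ln\Lambda)$. The bound obtained above with $G=1$ holds for all testers, and it is $\Omega(m^*)$.

If $\ell\le\gamma^{-1/40}$, then $\ln\Lambda=O(\ln(1/\epsilon))$. Use Lemma 5 with this $\ell$. Take $G=\lfloor k/2\rfloor$, with $q=1$ for even $k$ and $q=1/2$ for odd $k$. Since $\tau\le10^{-3}/k$ and $n\ge d\ge250\ell$, part 3 of Lemma 7 applies. It gives $\Omega(\frac{kd}\epsilon\ln\frac1\epsilon)=\Omega(m^*)$. ∎

## 4 Future Work

We have determined the sample complexity of learning and one-sided testing for Euclidean $k$-center clustering, and of two-sided testing when $d\ge C_0\ln^8k$. The two-sided complexity in lower dimension remains open. That regime contains support size testing, where two-sided error saves a logarithmic factor [17], so the answer may differ from $m^*$. It would also be interesting to find the exact trade-off when the radius may grow by a factor $1+\beta$.

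## References

1. N. Alon, S. Dar, M. Parnas, D. Ron. Testing of clustering. *FOCS*, 2000; *SIAM J. Discrete Math.*, 2003.
2. E. Blais, R. Ferreira Pinto Jr., N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021. arXiv:2012.03923.
3. R. Epstein, S. Silwal. Property testing of LP-type problems. *ICALP*, 2020. arXiv:1911.08320.
4. M. Csikós, N. Mustafa, A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR*, 2019.
5. A. Czumaj, C. Sohler. Abstract combinatorial programs and efficient property testers. *SIAM J. Comput.*, 2005.
6. M. Bădoiu, S. Har-Peled, P. Indyk. Approximate clustering via core-sets. *STOC*, 2002.
7. D. Haussler, E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
8. B. Carl, A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 1988.
9. A. Pajor, N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 1986.
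10. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
11. O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
12. A. Montanari, Y. Zhong, K. Zhou. Tractability from overparametrization: the example of the negative perceptron. *Probab. Theory Related Fields*, 2024.
13. Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.
14. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
15. K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.
16. W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 1992.
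17. G. Valiant, P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
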